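\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\newcommand{\ab}[1]{\langle#1\rangle}
\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\lang}[1]{\ensuremath{\mathcal{N}_{#1}}}
\newcommand{\ags}{\mathcal{J}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\tg}{\mathsf{tag}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Exp}{\textup{\textsc{ExpTime}}}
\newcommand{\NExp}{\textup{\textsc{NExpTime}}}
\newcommand{\TwoExp}{\textup{\textsc{2ExpTime}}}

\begin{document}
\title{Nested intersection and transitive closure in logics of belief:
a double exponential lower bound for three agents}
\author{Claude}
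\date{Autonomous unpublished manuscript}
\titlerunning{Nested intersection and transitive closure in logics of belief}
\institute{}
\maketitle

\begin{abstract}
W\'ang and {\AA}gotnes prove completeness for modal logics with
intersection and transitive closure of union, using standard models over
a Fischer--Ladner closure. They apply the two operations to individual
agents only, and name the logic of belief KD45 as a further application
of their method. We show what happens to KD45 when the operations may
also be applied to each other. With two agents no new modality arises,
satisfiability is \Exp-complete, and models of exponential size suffice.
With three agents satisfiability is \TwoExp-complete, the finite model
property fails, and the evident extension of the axioms is incomplete.
Nested distributed and common belief among three agents is thus as hard as
PDL with intersection and converse, although it has no composition,
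tests, converse or plain union. The \TwoExp-completeness and the failure
of the finite model property hold for K5, KD5 and K45 as well. If the
number of agents is unbounded, four layers of nesting suffice for the
lower bound.
\end{abstract}

\section{Introduction}

Two operations on accessibility relations account for most group notions
in epistemic and doxastic logic. Intersection gives distributed knowledge
or belief, and the transitive closure of union, here written $\uplus$ and
called \emph{union$^+$}, gives common knowledge or belief
\cite{FHMV1995,AW2021}. W\'ang and {\AA}gotnes \cite{WA2020} prove
completeness for K, D, T, B, S4 and S5 with both operations. The states
of their finitary standard models are paths of maximal consistent subsets
of a Fischer--Ladner closure. They remark that their method for
intersection also applies to KD45. They leave aside modalities in which
one operation is applied to the result of the other, such as
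$c\cap(a\uplus b)$, which pools the beliefs of $c$ with the common
beliefs of $a$ and $b$.

For equivalence relations, nested modalities go back to the logic DAL
\cite{FO1985}. Baltag and Smets \cite{BS2020} axiomatize common
distributed knowledge, and Shi \cite{Shi2025} treats arbitrary
combinations of common and distributed knowledge. Lutz \cite{Lutz2005}
proved DAL decidable by way of ICPDL, that is, PDL with intersection and
converse, which was later shown to be \TwoExp-complete \cite{GLL2009}.
For belief, the axiomatizations in \cite{AW2021,Agotnes2026} concern
unnested operators. The best lower bound that we know of for nested ones
is the \Exp-hardness inherited from common belief \cite{HM1992}. The
\TwoExp\ lower bounds for PDL with intersection \cite{LL2005} and for
description logics with role conjunction \cite{GK2008} do not transfer.
They use composition, or non-transitive roles and inverses, whereas over
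KD45 every nested modality denotes a transitive relation.

In this paper we close the gap. For K45 and KD45 we obtain the following
picture.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
agents & satisfiability & smallest models\\
\hline
two & \Exp-complete & at most exponential\\
three or more & \TwoExp-complete & sometimes infinite\\
\hline
\end{tabular}
\end{center}
The second line also holds for K5 and KD5. Our main result is its lower
bound. The matching upper bound is an application of \cite{GLL2009}, and
the first line uses standard techniques. We prove both, to show that
neither the bound nor the number of agents can be improved. By the time
hierarchy theorem, no procedure that takes time polynomial in the number
of subsets of a polynomial-size closure can decide the three-agent logic.

The lower bound exploits the fact that consistent believers may have
inconsistent distributed belief. A state where this happens sees several
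clusters without making them mutually accessible. We force a tree of such
states to hand these clusters on, and attach to them states that spell
out binary addresses. One intersection, with one conjunct per literal,
then compares addresses. This last idea is due to Lange and Lutz
\cite{LL2005}. The construction uses many agents. We then simulate them by
lattice terms in three agents, in the spirit of Whitman's work on the
free lattice on three generators \cite{Whitman1941,Whitman1942}. Common
belief need not be Euclidean, so the terms must be chosen with care. Ours
are Euclidean whenever the three agents are \emph{pairwise} consistent,
and this still leaves room for the joint inconsistency that the
construction needs.

Section~\ref{sec:pre} contains the definitions and the upper bound.
Sections~\ref{sec:many}, \ref{sec:three} and \ref{sec:two} deal with
unboundedly many, three and two agents, respectively.
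Section~\ref{sec:con} discusses consequences and remaining questions.

\section{Preliminaries}
\label{sec:pre}

\begin{definition}[languages]
For $m\leq\omega$, the terms and formulas of \lang{m} are given by
$$t ::= i \mid (t\cap t)\mid (t\uplus t),\qquad
\phi ::= p\mid\neg\phi\mid(\phi\ra\phi)\mid[t]\phi,$$
where $i$ ranges over a set of $m$ agents and $p$ over countably many
variables. We write $\ab{t}$ for $\neg[t]\neg$, and $[t]^*\phi$ for
$\phi\wedge[t]\phi$.
\end{definition}

Agents have \emph{depth} $0$. An intersection, or a union$^+$, of any
number of terms of depth at most $d$ has depth at most $d+1$. The language
$\mathcal{L}^{\cap\uplus}$ of \cite{WA2020} is the fragment with terms of
depth at most $1$. For a finite nonempty set $J$ of agents, ${\cap}J$ and
${\uplus}J$ are the intersection and the union$^+$ of its members.

\begin{definition}[satisfaction]
A model $M=(S,R,V)$ has a binary relation $R_i$ on $S$ for every agent
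$i$. We put $R_{s\cap t}=R_s\cap R_t$ and $R_{s\uplus t}=R_s\uplus R_t$,
the transitive closure of $R_s\cup R_t$. Then $M,x\models[t]\phi$ iff
$M,y\models\phi$ for all $y$ in $R_t(x)=\{y\mid xR_ty\}$. The other
clauses are the usual ones.
\end{definition}

A relation $R$ is \emph{Euclidean} if $xRy$ and $xRz$ imply $yRz$. In a K5
model every $R_i$ is Euclidean. In KD5, K45 and KD45 models it is moreover
serial, transitive, and both, respectively. We call these four the
\emph{Euclidean logics}. In an S5 model every $R_i$ is an equivalence
relation.

The following facts will be used without further mention. If $R$ is
Euclidean and $xRy$, then $yRy$; if $R$ is also transitive, then
$R(x)=R(y)$. Intersections of Euclidean relations are Euclidean. A map
between models that preserves every $R_i$ preserves every $R_t$. Truth is
invariant under generated submodels.

\begin{lemma}[Euclidean union$^+$]\label{lem:join}
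Let $R$ and $R'$ be Euclidean. If every state with both an $R$-successor
and an $R'$-successor has an $(R\cap R')$-successor, then $R\uplus R'$ is
Euclidean.
\end{lemma}
\begin{proof}
Write $\to$ for $R\cup R'$. If $x\to y$ and $x\to z$, then $y\to^+z$. This
is clear when both steps belong to the same relation. If, say, $xRy$ and
$xR'z$, then a common successor $v$ of $x$ satisfies $yRvR'z$. A state $x$
with a predecessor satisfies $x\to x$, so for such a state $x\to y$
implies $y\to^+x$. Hence $x\to y_1\to^*y$ and $x\to z_1\to^*z$ imply
$y\to^*y_1\to^+z_1\to^*z$.
\qed
\end{proof}

\begin{proposition}[upper bound]\label{prop:upper}
For each Euclidean logic, satisfiability of \lang{\omega}-formulas is in
\TwoExp.
\end{proposition}
\begin{proof}
Satisfiability in ICPDL is in \TwoExp\ \cite{GLL2009}, so it suffices to
give a polynomial translation. For each agent $i$ take an atomic program
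$r_i$ and a fresh variable $P_i$. Let $\eta_i=(r_i\cup r_i^{-})^*$, and put
$$\pi_i=\eta_i;P_i?\quad\text{for K45 and KD45},\qquad
\pi_i=(r_i\cup(P_i?;\eta_i));P_i?\quad\text{for K5 and KD5}.$$
Both programs always denote Euclidean relations, and the first a
transitive one. Conversely, a Euclidean relation is an equivalence on its
reflexive states, and each successor set lies within one class. So any two
reflexive states of a connected component are related. Hence $\pi_i$
denotes a given $R_i$ of the appropriate kind if $r_i$ denotes $R_i$ and
$P_i$ denotes its set of reflexive states.

Put $P_{s\cap t}=P_s\wedge P_t$ and $P_{s\uplus t}=P_s\vee P_t$. By
induction, every $R_t$-successor satisfies $P_t$, and every state
satisfying $P_t$ is $R_t$-reflexive. We may therefore put
$\pi_{s\cap t}=\pi_s\cap\pi_t$ and
$\pi_{s\uplus t}=(\pi_s\cup\pi_t)^*;P_{s\uplus t}?$, which gives programs
of quadratic size. For the serial logics add the conjunct
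$[(\bigcup_i\pi_i)^*]\bigwedge_i\ab{\pi_i}\top$, where $i$ ranges over the
agents of the formula.
\qed
\end{proof}

For the lower bound we use a tiling formulation of alternating
exponential space.

\begin{definition}[tiling]
A \emph{tiling system} is a finite set $\Theta$ with relations
$\mathsf{H},\mathsf{V}\subseteq\Theta^2$ and subsets $F_0,F_1,L$. An
\emph{instance} is a sequence $\Theta_0,\ldots,\Theta_n$ of subsets of
$\Theta$, where $n\geq1$. A \emph{position} is a pair $(\sigma,i)$ of a
\emph{row} $\sigma\in\{0,1\}^*$ and an \emph{address} $0\leq i<2^n$. A
\emph{solution} is a map $\rho$ from positions to $\Theta$ such that, for
all positions $(\sigma,i)$ and $d\in\{0,1\}$:
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $\rho(\sigma,i)\mathrel{\mathsf{H}}\rho(\sigma,i+1)$ if $i<2^n-1$;
 moreover $\rho(\sigma,2^n-1)\in L$ and $\rho(\sigma d,0)\in F_d$;
\item $\rho(\varepsilon,i)\in\Theta_{\min(i,n)}$;
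\item $\rho(\sigma,i)\mathrel{\mathsf{V}}\rho(\sigma d,i)$.
\end{enumerate}
\end{definition}

\begin{proposition}[tiling]\label{prop:tiling}
For some tiling system, it is \TwoExp-hard to decide whether an instance
has a solution.
\end{proposition}
\begin{proof}
Alternating exponential space equals \TwoExp\ \cite{CKS1981}. By padding,
some \TwoExp-hard language is accepted by an alternating machine that
stays within $2^n$ cells on inputs of length $n$. We may assume that all
its computations halt, that its initial state is existential, and that its
moves are given by two transition functions $\delta_0,\delta_1$. Let both
functions leave accepting configurations unchanged.

A tile is a tuple $(d,e,z_{-1},z_0,z_1)$. Here $d,e\in\{0,1\}$, and the
$z$'s are the contents of three adjacent cells, including the head and
state; $z_{-1}$ and $z_1$ may be an end marker. We require that $z_0$
contain no rejecting state, and that $e=d$ if $z_0$ contains a universal
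state. The relation $\mathsf{H}$ says that two tiles agree on $d,e$ and
that their windows overlap correctly. The relation $\mathsf{V}$ says that
the middle cell of the second tile results from the window of the first
under the first tile's $\delta_e$. The tiles in $F_d$ have first component
$d$ and an end marker on the left, and those in $L$ have one on the right.
The sets $\Theta_i$ prescribe the initial configuration and its left end
marker.

In a solution each row carries a configuration and a move. Both children
of the row carry the resulting configuration, and if it is universal they
carry the two different moves. So solutions exist exactly when the
existential player can avoid rejection, that is, when the input is
accepted.
\qed
\end{proof}

\section{Logics over \lang{\omega}}
\label{sec:many}

Fix the system of Proposition~\ref{prop:tiling} and an instance
$\Theta_0,\ldots,\Theta_n$. We construct a formula $\alpha$ that is
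satisfiable iff the instance has a solution.

The variables $p_1,\ldots,p_n$ encode an address, least significant bit
first. The value of $p_1$ is the \emph{parity} of a state, and the value
of a further variable $p_{n+1}$ is its \emph{phase}. We write $\phi^1$ for
$\phi$, $\phi^0$ for $\neg\phi$, and $\last$ for
$p_1\wedge\dots\wedge p_n$. The agents are:
\begin{itemize}
\item a distinguished agent $g$;
\item \emph{data agents} $(r,\lambda)$, where $r\in\{0,1\}$ and $\lambda$
 is a literal over $p_1,\ldots,p_n$; those with first component $r$ form
 the set $D_r$, and $D=D_0\cup D_1$;
\item \emph{control agents} $e_0$, $e_1$ and $f_{\pi d}$, for
 $\pi,d\in\{0,1\}$.
\end{itemize}
Let $\ags$ be the set of data and control agents. For nonempty
$J\subseteq\ags$ put $\ov{J}=g\uplus{\cap}J$, and write $\ov{j}$ for
$\ov{\{j\}}$. We use variables $\hub$, $\link$, $\tg$ and $\init$, a
variable $q_k$ for each $k\in D$, and the tiles as variables. A set of
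tiles stands for its disjunction. We abbreviate
\begin{gather*}
T_r=\textstyle\bigcap_{k\in D_r}\ov{k},\qquad T=T_0\cap T_1,\qquad
X_{\pi d}\,\phi=[\ov{f_{\pi d}}](\hub\wedge p_1^{1-\pi}\ra\phi),\\
\step(J,\pi,d)=\ab{({\cap}D)\cap\ov{J\cup\{f_{\pi d}\}}}\link.
\end{gather*}

\begin{definition}[the formula $\alpha$]
Let $\chi$ be the conjunction of the formulas below, for all $k\in D$,
$\pi,d,r,v\in\{0,1\}$ and $\theta\in\Theta$.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=.5ex]
\item $\neg\hub\ra\ab{g\cap k}\top$.
\item $q_k\ra[\ov{k}]q_k$;\quad $\neg q_k\ra[g]\neg q_k$;\\
 $\neg q_k\wedge\neg\hub\ra[k]\neg q_k$;\quad
 $\hub\ra\neg q_k\wedge[k]q_k$.
\item $\hub\wedge p_1^\pi\wedge\neg\last\ra\step(D,\pi,0)$;\quad
 $\hub\wedge\last\wedge p_{n+1}^r\ra\step(D_r,1,d)$;\\
 $\hub\wedge p_1^\pi\ra[f_{\pi d}][\ov{f_{\pi d}}]\neg\link$.
\item $\hub\wedge p_1^\pi\wedge(p_i\lra\neg\bigwedge_{j<i}p_j)^v\ra
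 X_{\pi d}\,p_i^v$, for $1\leq i\leq n+1$.
\item $\hub\ra$ ``exactly one tile is true'';\quad
 $\hub\wedge\last\ra L\wedge X_{1d}F_d$;\\
 $\hub\wedge p_1^\pi\wedge\neg\last\wedge\theta\ra
 X_{\pi0}\,\mathsf{H}(\theta)$.
\item $\hub\wedge p_1^\pi\wedge\neg\last\wedge\init\ra X_{\pi0}\,\init$;\\
 $\hub\wedge\init\wedge{}$``$\min(\text{address},n)=i$''${}\ra\Theta_i$,
 for $0\leq i\leq n$.
\item $\hub\ra\neg\tg\wedge\neg\link\wedge
 \ab{({\cap}D)\cap((T\cap\ov{e_0})\uplus(T\cap\ov{e_1}))}\link$;\\
 $\neg\tg\wedge\neg\link\ra[\ov{e_d}]\neg\link$.
\item $\hub\wedge\mu\ra[\ov{e_0}\uplus\ov{e_1}](\tg\ra\mu)$, for each
 literal $\mu$ over $p_1,\ldots,p_{n+1}$ and $\Theta$;\\
 $\tg\ra(q_{(r,\lambda)}\lra\lambda)$, for each data agent $(r,\lambda)$.
\item $\tg\wedge p_{n+1}^r\wedge\theta\ra
 [T_r](\tg\wedge p_{n+1}^{1-r}\ra\mathsf{V}(\theta))$.
\end{enumerate}
Then $\alpha$ is
$\hub\wedge\init\wedge\bigwedge_{i\leq n+1}\neg p_i\wedge
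[{\uplus}(\ags\cup\{g\})]^*\chi$.
\end{definition}

The formula $\alpha$ is computable in polynomial time, and its terms have
depth at most four.

\paragraph{From models to solutions.}
Let $M$ be a K5 model for the agents $\ags\cup\{g\}$, generated by a state
satisfying $\alpha$. Then $\chi$ holds everywhere. We call the states
satisfying $\hub$ and $\tg$ \emph{hubs} and \emph{tags}. For $k\in D$ let
$R_k^-$ be $R_k$ without the pairs that start at a hub, and let
$Q_k=R_g\uplus R_k^-$. Clearly $Q_k\subseteq R_{\ov k}$.

\begin{lemma}[clusters]\label{lem:clusters}
The relation $Q_k$ is transitive and Euclidean. If $xR_{\ov k}y$, and
$x\models q_k$ or $y\models\neg q_k$, then $xQ_ky$.
\end{lemma}
\begin{proof}
By (F2) no hub is $R_k$-reflexive, so no hub is an $R_k$-successor. Hence
$R_k^-$ is Euclidean, and Lemma~\ref{lem:join} applies by (F1). Again by
(F2), $q_k$ persists along $R_g\cup R_k$, and an $R_k$-step from a hub
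leads from $\neg q_k$ to $q_k$. So no such step occurs on a path that
starts in $q_k$ or ends in $\neg q_k$.
\qed
\end{proof}

To a hub $x$ and $k\in D$ we associate the two sets
$$\inn_k(x)=Q_k(x),\qquad \out_k(x)=Q_k(z)\quad\text{for any }z\in R_k(x).$$
Such a $z$ exists by (F7). Any two choices are related by $R_k^-$, so
$\out_k(x)$ is well defined. Two hubs \emph{agree on} $J\subseteq D$ if
they have the same $\inn_k$ and the same $\out_k$ for every $k\in J$.

\begin{lemma}[existence of hubs]\label{lem:hubs}
Let $\emptyset\neq J\subseteq D$, and let $x$ be a hub of parity $\pi$
that satisfies $\step(J,\pi,d)$. Then there is a hub $x'$ that agrees with
$x$ on $J$ and satisfies $\phi$ whenever $x\models X_{\pi d}\,\phi$.
\end{lemma}
\begin{proof}
Write $f$ for $f_{\pi d}$. There are a state $w\in R_{\cap D}(x)$
satisfying $\link$ and a path from $x$ to $w$ with steps in $R_g$ or
$R_{\cap(J\cup\{f\})}$. Pick any member $k$ of $J$. By (F2), $q_k$ is false
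at $x$ and true at $w$, and the step at which it becomes true is an
$R_{\cap(J\cup\{f\})}$-step from a hub $x'$ to a state $z$.

Now let $k\in J$ be arbitrary. We have $x'\models\neg q_k$ and
$z\models q_k$. By Lemma~\ref{lem:clusters}, either $x=x'$ or $xQ_kx'$,
and either $z=w$ or $zQ_kw$. Hence $\inn_k(x')=\inn_k(x)$ and
$\out_k(x')=Q_k(z)=Q_k(w)=\out_k(x)$.

Since $x'R_fz$, we have $zR_fz$, and so $zR_{\ov f}w$. By the last formula
of (F3), $x'$ cannot have parity $\pi$. In particular $x'\neq x$, so
$xR_{\ov f}x'$. The claim about $X_{\pi d}$ follows.
\qed
\end{proof}

\begin{lemma}[existence of tags]\label{lem:tags}
For every hub $x$ there is a tag $y$ with the same address, phase and tile
such that, for every $k=(r,\lambda)\in D$, we have $yQ_ky$ and
$$Q_k(y)=\begin{cases}\out_k(x)&\text{if }x\models\lambda,\\
\inn_k(x)&\text{otherwise.}\end{cases}$$
\end{lemma}
\begin{proof}
By (F7) there is a path from $x$ to a state $w\in R_{\cap D}(x)$
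satisfying $\link$, with steps in $R_{T\cap\ov{e_0}}$ or
$R_{T\cap\ov{e_1}}$. Let $y$ immediately precede the first state on the
path that satisfies $\link$. By (F7), $y$ is a tag, and therefore not a
hub. So $y\neq x$, and $xR_TyR_Tw$ as $R_T$ is transitive. By (F8), $y$
has the address, phase and tile of $x$.

The state $y$ is an $R_g$-successor or an $R_k$-successor, so it is
reflexive for that relation, and $yQ_ky$. If $x\models\lambda$, then
$y\models q_k$ by (F8), and Lemma~\ref{lem:clusters} gives $yQ_kw$. Thus
$Q_k(y)=Q_k(w)=\out_k(x)$. Otherwise $y\models\neg q_k$, so $xQ_ky$ and
$Q_k(y)=\inn_k(x)$.
\qed
\end{proof}

\begin{lemma}[extraction]\label{lem:extract}
If $\alpha$ has a K5 model, then the instance has a solution.
\end{lemma}
\begin{proof}
Let $x(\varepsilon,0)$ satisfy $\alpha$. Using (F3) and
Lemma~\ref{lem:hubs}, choose a hub $x(\sigma,i+1)$ from $x(\sigma,i)$, and
a hub $x(\sigma d,0)$ from $x(\sigma,2^n-1)$. By (F4) each step increments
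the counter $p_1,\ldots,p_{n+1}$ modulo $2^{n+1}$. So $x(\sigma,i)$ has
address $i$ and phase $|\sigma|\bmod2$. Let $\rho(\sigma,i)$ be its tile.
Then (F5) and (F6) give (T1) and (T2).

Let $r=|\sigma|\bmod 2$. All hubs chosen for the rows $\sigma$, $\sigma0$
and $\sigma1$ agree on $D_r$. Let $y$ and $y'$ be the tags that
Lemma~\ref{lem:tags} provides for $x(\sigma,i)$ and $x(\sigma d,i)$. These
two hubs have the same address, so $y'\in Q_k(y')=Q_k(y)$ for every
$k\in D_r$. Hence $yR_{T_r}y'$, and (F9) gives (T3).
\qed
\end{proof}

\paragraph{From solutions to models.}
Let $\rho$ be a solution. A position $x=(\sigma,i)$ has parity $i\bmod2$
and phase $|\sigma|\bmod2$. Let $D(x)$ be the set of data agents
$(r,\lambda)$ such that $\lambda$ is true of the address $i$.

\begin{definition}[network]
For every position $x$ there are four \emph{nodes}: the hub node $x$, the
outlet $x^o$, the link node $x^l$ and the tag node $x^t$. There is an
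\emph{arrow} from $x$ to $x^o$. There are also undirected \emph{wires},
labelled with subsets of $\ags$:
\begin{itemize}
\item between $x^o$ and $x^l$, with label $D$;
\item between $x$ and $x^t$, with label $(D\setminus D(x))\cup\{e_0\}$;
\item between $x^t$ and $x^l$, with label $D(x)\cup\{e_1\}$;
\item between $x$ and $y$, and between $y^o$ and $x^l$, both with label
 $J\cup\{f_{\pi d}\}$, where $\pi$ is the parity of $x$, in the following
 two cases:
 \begin{itemize}
 \item $x=(\sigma,i)$, $y=(\sigma,i+1)$, $d=0$ and $J=D$;
 \item $x=(\sigma,2^n-1)$, $y=(\sigma d,0)$ and $J=D_r$, where $r$ is the
  phase of $x$.
 \end{itemize}
\end{itemize}
\end{definition}

We split each node into several states, in a way that prepares for
Section~\ref{sec:three}.

\begin{definition}[network model]\label{def:model}
The model $M_\rho$ has the following states, each belonging to a node: a
\emph{hub} $x$ for each hub node $x$; two states $x^a,x^c$ for each outlet
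$x^o$; and a \emph{port} $(v,\gamma)$, belonging to $v$, for each wire
$\gamma$ and each end $v$ of $\gamma$ that is not an outlet.
\begin{itemize}
\item $R_g$ is an equivalence relation. The states of a node other than an
 outlet form a class. The states $x^a$ and $x^c$ form singleton classes.
\item Let $j\in\ags$. On the states other than hubs, $R_j$ is the least
 equivalence relation that relates each $x^a$ to $x^c$ and, for every wire
 whose label contains $j$, relates its two ports, or its only port to
 $x^a$ if the wire ends in $x^o$. For a hub $x$, $R_j(x)=R_j(x^a)$.
\item $\hub$ is true exactly at the hubs, and $\link$ and $\tg$ exactly at
 the states of link and tag nodes, respectively. The variable $q_k$ is
 true exactly at the states of outlets, of link nodes, and of those $x^t$
 with $k\in D(x)$. All states of the four nodes of $x$ carry the address
 and phase of $x$ and the tile $\rho(x)$, and they satisfy $\init$ iff $x$
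 lies in the row $\varepsilon$.
\end{itemize}
\end{definition}

\begin{lemma}[truth]\label{lem:truth}
$M_\rho$ is a KD45 model, and $\alpha$ is true at the hub
$(\varepsilon,0)$.
\end{lemma}
\begin{proof}
The first claim is immediate. So is the following description of
$R_{\ov J}$: it holds between two states iff the node of the second can be
reached from the node of the first in zero or more moves, along arrows and
along wires whose labels include $J$. We check that $\chi$ holds
everywhere.

(F1) holds because all states except hubs are reflexive for all agents.
For (F2), the value of $q_k$ depends only on the node, and is the same at
both ends of a wire whose label contains $k$. Each arrow leads from
$\neg q_k$ to $q_k$, and the only $R_k$-steps that cross an arrow are
those from hubs.

Let $x$ be a hub of parity $\pi$, and let $f=f_{\pi d}$. No wire at $x^o$
carries $f$, which gives the last formula of (F3). If no wire at $x$
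carries $f$, then $x$ satisfies every $X_{\pi d}\,\phi$. Otherwise there is
exactly one such wire. It has a label $J\cup\{f\}$ and leads to a
successor position $y$ of $x$. The only hubs in $R_{\ov f}(x)$ are then
$x$ and $y$, so $X_{\pi d}\,\phi$ holds at $x$ iff $\phi$ holds at $y$.
This yields (F4), and (F5) and (F6) follow from (T1) and (T2). Let $w$ be
the port of the wire between $x^o$ and $x^l$. Then $w\in R_{\cap D}(x)$,
and the route $x,y,y^o,x^l$ shows that $w$ witnesses $\step(J,\pi,d)$.
This completes (F3).

For $k\in D$, the relation $R_{\ov k}$ leads from the node $x$ to $x^t$:
directly if $k\notin D(x)$, and through $x^o$ and $x^l$ otherwise. It also
leads from $x^t$ to $x^l$: directly if $k\in D(x)$, and through $x$ and
$x^o$ otherwise. So $w$ witnesses the diamond in (F7). From $x$ or $x^o$,
neither $R_{\ov{e_0}}$ nor $R_{\ov{e_1}}$ reaches a link node, and neither
relation ever leaves the four nodes of a position. This gives the rest of
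(F7), and (F8).

For (F9), suppose that $R_{T_r}$ leads from $x^t$ to $y^t$, where
$x=(\sigma,i)$ has phase $r$ and $y$ has phase $1-r$. No wire carrying an
agent of $D_r$ leaves the three rows $\sigma,\sigma0,\sigma1$. So $y$ lies
in $\sigma0$ or $\sigma1$. By (F2) and (F8), every literal true of the
address of $x$ is true of that of $y$. Hence $y=(\sigma d,i)$ for some
$d$, and (T3) applies.
\qed
\end{proof}

\begin{theorem}[bounded depth]\label{thm:many}
For each Euclidean logic, satisfiability of \lang{\omega}-formulas is
\TwoExp-complete. It remains so for formulas whose terms have depth at
most four.
\end{theorem}
\begin{proof}
The models of each of the four logics include the KD45 models and are K5
models. Apply Lemmas~\ref{lem:extract} and \ref{lem:truth} and
Propositions~\ref{prop:upper} and \ref{prop:tiling}.
\qed
\end{proof}

\section{Logics over \lang{3}}
\label{sec:three}

In this section the agents are $a$, $b$ and $c$. We shall replace $g$ by
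$a\cap c$, and the members of $\ags$ by suitable terms below $b$.

Write $s\leq t$ if this inequality holds in the free lattice on $a,b,c$,
reading $\cap$ as meet and $\uplus$ as join. We use the following theorems
of Whitman \cite{Whitman1941,Whitman1946}.
\begin{enumerate}[label=(W\arabic*),leftmargin=3.2em]
\item Distinct agents are incomparable. An agent below $s\uplus t$ is
 below $s$ or $t$. An agent above $s\cap t$ is above $s$ or $t$.
\item If $s_1\cap s_2\leq t_1\uplus t_2$, then $s_i\leq t_1\uplus t_2$ or
 $s_1\cap s_2\leq t_i$ for some $i\in\{1,2\}$.
\item Every lattice embeds in the lattice of equivalence relations on some
 set. Thus, if $s\not\leq t$, then $R_s\not\subseteq R_t$ in some S5
 model.
\end{enumerate}

\begin{definition}[keys]
Each agent $i$ is a \emph{key} of \emph{rank} $0$ with \emph{head} $i$. If
$\{i,j,k\}=\{a,b,c\}$ and $s$ is a key of rank $d$ with head $k$, then
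$i\cap(j\uplus s)$ is a key of rank $d+1$ with head $i$. For $d=0$ we
require that $j$ precede $k$ alphabetically.
\end{definition}

For $d\geq1$ there are $2^{d-1}$ keys of rank $d$ with a given head, each
of length $O(d)$. Call a model \emph{pairwise consistent} if
$R_{a\cap b}$, $R_{b\cap c}$ and $R_{a\cap c}$ are serial.

\begin{lemma}[Euclidean keys]\label{lem:keys}
Let $t$ be a key with head $i$. In every pairwise consistent K5 model,
$R_t$ is Euclidean and includes $R_i\cap R_j$ for both agents $j\neq i$.
\end{lemma}
\begin{proof}
This is clear for rank $0$. Let $t=i\cap(j\uplus s)$, where $s$ has head
$k$. By induction $R_s$ is Euclidean and includes $R_k\cap R_i$ and
$R_k\cap R_j$. The first inclusion shows that $R_t$ includes
$R_i\cap R_k$, and it plainly includes $R_i\cap R_j$. The second shows
that $R_j\cap R_s$ is serial. So $R_{j\uplus s}$ is Euclidean by
Lemma~\ref{lem:join}, and so is $R_t$.
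\qed
\end{proof}

\begin{lemma}[independence]\label{lem:indep}
Let $s,t$ be keys of ranks $d\leq e$, where $e\geq1$, and let $j$ be an
agent other than their heads. If $s\leq j\uplus t$, then $s=t$.
\end{lemma}
\begin{proof}
We first note two consequences of (W1).
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $u$ is a key of positive rank and $k$ is an agent, then $k$ is
 the only agent below $k\uplus u$. Indeed, $u$ is below its head and below
 the join of the other two agents, so no agent is below $u$.
\item A key is below no agent except its head. Indeed, if
 $i\cap(k\uplus u)$ is below an agent other than $i$, then this agent is
 $k$ and $u\leq k$, which is impossible by induction.
\end{enumerate}
We proceed by induction on $d$. The case $d=0$ is excluded by (i). So let
$s=i\cap(k\uplus s')$ and $t=i'\cap(k'\uplus t')$, and apply (W2) to
$s\leq j\uplus t$. The alternatives $i\leq j\uplus t$ and $s\leq j$ are
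excluded by (i) and (ii). If $k\uplus s'\leq j\uplus t$, then $k=j$ by
(i), and $s'=t$ by induction, although their ranks differ. Therefore
$s\leq t$, and $i=i'$ by (ii). If $e=1$, this already gives $s=t$.

Otherwise apply (W2) to $s\leq k'\uplus t'$. The alternative
$i\leq k'\uplus t'$ is excluded by (i). The alternatives $s\leq k'$ and
$s\leq t'$ are excluded by (ii), since $t'$ is below its head. So
$k\uplus s'\leq k'\uplus t'$. Now $k=k'$ by (i), and $s'=t'$ by induction.
\qed
\end{proof}

The next lemma lets us prescribe the values of many terms at once. We
attach two copies of a gadget in series, so that the whole model can be
folded onto one copy. This device is modelled on J\'onsson's proof of (W3)
\cite{Jonsson1953}.

\begin{lemma}[extension]\label{lem:ext}
Let $\kappa_i$, for $i\in I$, be at least two distinct keys with head $c$
and the same rank, and put $\tau_i=b\cap(a\uplus\kappa_i)$. Let $M$ be a
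KD45 model in which $R_a$ and $R_c$ are equivalence relations. For
$i\in I$ let $E_i\supseteq R_a\cup R_c$ be an equivalence relation on its
states. Then $M$ extends to a KD45 model $M'$ whose new states are
reflexive for all three agents, and in which, for every old state $x$ and
every $i\in I$,
$$R'_{a\cap c}(x)=R_{a\cap c}(x)\qquad\text{and}\qquad
R'_{\tau_i}(x)=(R_b\cap E_i)(x).$$
\end{lemma}
\begin{proof}
Fix $i$. For each $j\neq i$, Lemma~\ref{lem:indep} and (W3) give an S5
model with two states related by $\kappa_i$ but not by $a\uplus\kappa_j$.
In a finite product of S5 models terms are evaluated coordinatewise,
because reflexivity allows a path to move in one coordinate at a time.
Taking the product over $j\neq i$, we obtain an S5 model $G_i$ with states
$u_i,v_i$ that are related by $\kappa_i$, but by no $a\uplus\kappa_j$ with
$j\neq i$. In particular their $a$-classes differ.

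For each triple $(i,x,y)$ with $xE_iy$, add to $M$ a \emph{gadget}
consisting of two fresh copies of $G_i$. Merge the $a$-class of the first
copy of $u_i$ with that of $x$, and the $a$-class of the second copy of
$u_i$ with that of $y$. Merge the $a$-classes of the two copies of $v_i$
with each other. This defines $M'$. No two old $a$-classes are merged, and
old states get no new $b$- or $c$-successors. It remains to show, for each
$j\in I$, that $R'_{a\uplus\kappa_j}$ coincides with $E_j$ on the old
states.

If $xE_jy$, the gadget $(j,x,y)$ provides a path from $x$ to $y$ with
steps $a,\kappa_j,a,\kappa_j,a$.

For the converse, consider any gadget $(i,x,y)$. Map both of its copies
identically onto $G_i$, and all other states of $M'$ to $u_i$. This map
preserves the three relations. So two states of one copy are
$\kappa_j$-related in $M'$ only if they are so in $G_i$. Moreover
$R'_{\kappa_j}\subseteq R'_c$, so no $\kappa_j$-step enters or leaves a
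copy.

Now colour every old state with its $E_j$-class. Give all states of a
gadget $(j,x,y)$ the common colour of $x$ and $y$. In a gadget $(i,x,y)$
with $i\neq j$, consider the $(a\uplus\kappa_j)$-class of $u_i$ in $G_i$.
Give its first copy the colour of $x$, and its second copy the colour of
$y$. Give all remaining states of the gadget one extra colour; they
include the merged $a$-class of the copies of $v_i$. Every $a$-class of
$M'$ has a single colour. A $\kappa_j$-step preserves the colour, by the
previous paragraph for new states and by $R_c\subseteq E_j$ for old ones.
Hence $R'_{a\uplus\kappa_j}$ preserves colours, as required.
\qed
\end{proof}

The terms $\tau_i$ cannot themselves stand for the agents in $\ags$. They
satisfy $b\cap((a\cap c)\uplus\tau_i)\leq\tau_i$, which is incompatible
with (F3). We therefore add one more layer. Let
$I=\ags\cup\{\circ,\bullet\}$, choose keys $\kappa_i$ of rank
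$O(\log|I|)$ as in Lemma~\ref{lem:ext}, and put
$$\beta_g=a\cap c,\qquad
\beta_j=\tau_\bullet\cap(\tau_\circ\uplus\tau_j)\quad(j\in\ags).$$
Let $\alpha^\beta$ result from $\alpha$ by replacing every agent $j$,
including $g$, by $\beta_j$. Let
$$\alpha_3=\alpha^\beta\wedge[a\uplus b\uplus c]^*
(\ab{a\cap b}\top\wedge\ab{b\cap c}\top\wedge\ab{a\cap c}\top).$$

\begin{lemma}[extraction]\label{lem:extract3}
If $\alpha_3$ has a K5 model, then the instance has a solution.
\end{lemma}
\begin{proof}
Passing to a generated submodel, we may assume that the model is pairwise
consistent. Each $\tau_i$ is a key with head $b$. By Lemma~\ref{lem:keys},
$R_{\tau_i}$ is Euclidean and includes the serial relation $R_{a\cap b}$.
By Lemma~\ref{lem:join}, $R_{\beta_j}$ is Euclidean for $j\in\ags$, and
clearly so is $R_{\beta_g}$. Interpreting each agent $j$ by $R_{\beta_j}$
gives a K5 model of $\alpha$, and Lemma~\ref{lem:extract} applies.
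\qed
\end{proof}

\begin{lemma}[truth]\label{lem:truth3}
If the instance has a solution, then $\alpha_3$ has a KD45 model.
\end{lemma}
\begin{proof}
Let $\rho$ be a solution, and let $S$ be the set of states of $M_\rho$. We
first interpret $a,b,c$ on $S$. Obtain the equivalence relation $R_a$ from
$R_g$ by adding $x^a$ to the class of $x$, for each hub $x$. Obtain $R_c$
in the same way using $x^c$. Then $R_a\cap R_c=R_g$.

Partition the states other than hubs into \emph{blocks}. The two ports of
a wire that does not end in an outlet form a block. For each outlet $x^o$,
the states $x^a,x^c$ and the ports of the wires at $x^o$ form a block. Let
$R_b(z)$ be the block of $z$ if $z$ is not a hub, and let $R_b(x)$ be the
block of $x^a$ for a hub $x$. This gives a KD45 model. It is pairwise
consistent: a hub $x$ has the successors $x^a$, $x^c$ and $x$ for
$a\cap b$, $b\cap c$ and $a\cap c$, and all other states are reflexive.

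Let $P=R_a\uplus R_c$. A class of $P$ consists of the states of a link
node, of a tag node, or of a hub node together with its outlet. The ports
in the block of $x^a$ belong to distinct link nodes. So $R_b\cap P$
consists of the loops at states other than hubs and the pairs in the sets
$\{x,x^a,x^c\}\times\{x^a,x^c\}$. Consequently
\begin{equation}\label{eq:between}
R_b\cap P\subseteq R_j\subseteq R_b\qquad\text{for all }j\in\ags.
\end{equation}

Next add a \emph{companion} $z^*$ for each $z\in S$ that is not a hub. Let
$h$ fix $S$ and send $z^*$ to $z$. Two states are $b$-related iff their
images under $h$ are, and companions form singleton classes for $a$ and
$c$. The model remains KD45 and pairwise consistent. Define equivalence
relations on it as follows; each includes $R_a\cup R_c$.
\begin{itemize}
\item $E_\bullet$ has two classes, $S$ and the set of companions.
\item $E_\circ$ relates two states iff $P$ relates their images under $h$.
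\item For $j\in\ags$, $E_j$ is the union of $P$ and the set of pairs
 $(y^*,z^*)$ of companions with $yR_jz$.
\end{itemize}
Let $M'$ be given by Lemma~\ref{lem:ext}. It is pairwise consistent, and
$R'_{\beta_g}(x)=R_g(x)$ for $x\in S$. We claim that also
$R'_{\beta_j}(x)=R_j(x)$ for $x\in S$ and $j\in\ags$.

Let $y\in R'_{\beta_j}(x)$. The conjunct $\tau_\bullet$ ensures that
$y\in S$. A path from $x$ with steps $\tau_\circ$ and $\tau_j$ stays among
the members of $S$ and their companions. By (\ref{eq:between}), $h$ maps
each of its steps to an $R_j$-step. As $R_j$ is transitive, $xR_jy$.

Conversely, let $xR_jy$, and choose $z\in S$ with $xR_az$ and $xR_bz$.
Then $xR_jz$ by (\ref{eq:between}), so $zR_jy$. Neither $z$ nor $y$ is a
hub, and
$$x\;R'_{\tau_\circ}\;z^*\;R'_{\tau_j}\;y^*\;R'_{\tau_\circ}\;y.$$
Also $xR'_{\tau_\bullet}y$, since $xR_by$. This proves the claim.

Thus $M_\rho$ is a generated submodel of the model obtained from $M'$ by
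interpreting each $j\in\ags\cup\{g\}$ by $R'_{\beta_j}$. By
Lemma~\ref{lem:truth}, $\alpha^\beta$ is true in $M'$ at
$(\varepsilon,0)$, and so is $\alpha_3$.
\qed
\end{proof}

\begin{theorem}[three agents]\label{thm:three}
For each Euclidean logic and each $m$ with $3\leq m\leq\omega$,
satisfiability of \lang{m}-formulas is \TwoExp-complete, and some
satisfiable formula has no finite model.
\end{theorem}
\begin{proof}
The formula $\alpha_3$ is computable in polynomial time. So the first
claim follows from Lemmas~\ref{lem:extract3} and \ref{lem:truth3} and
Propositions~\ref{prop:upper} and \ref{prop:tiling}.

For the second, let $u=a\uplus b$, $t=c\cap u$ and
$\psi=\ab{t}(\neg p\wedge\ab{t}[t]p)$, and consider $[u]^*\ab{u}\psi$. On
$\mathbb{N}$, let the only $a$-successor of $x$ be the least odd number
$\geq x$, and its only $b$-successor the least even number $\geq x$. Let
$R_c$ have the classes $\{2i,2i+1\}$, and let $p$ be true exactly at the
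odd numbers. This is a KD45 model in which $R_u$ is $\leq$ and $\psi$ holds
at all even numbers. So the formula is satisfiable.

Suppose that it holds at a state $w$ of a finite K5 model. Choose
$x\in R_u(w)$ such that $R_u(x)$ is minimal under inclusion. By
transitivity, $R_u(y)=R_u(x)$ for all $y\in R_u(x)$. Since
$x\models\ab{u}\psi$, there are $y_1,y_2,y_3\in R_u(x)$ with
$y_1R_ty_2R_ty_3$, $y_2\models\neg p$ and $y_3\models[t]p$. Then
$y_3R_uy_2$. From $y_1R_cy_2$ we get $y_2R_cy_2$, which together with
$y_2R_cy_3$ gives $y_3R_cy_2$. So $y_3R_ty_2$, a contradiction.
\qed
\end{proof}

We also record that the axioms of \cite{WA2020} do not survive nesting.
Their evident extension for KD45 consists of propositional logic; K, 4 and
necessitation for all terms; D for agents; 5 for agents and their
intersections; the axiom $[t]\phi\ra[s]\phi$ for $s\leq t$; the axiom
$[s\uplus t]\phi\ra[u](\phi\wedge[s\uplus t]\phi)$ for $u\in\{s,t\}$; and
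the rule that infers $\phi\ra[s\uplus t]\psi$ from
$\phi\ra[s](\phi\wedge\psi)\wedge[t](\phi\wedge\psi)$.

\begin{proposition}[incompleteness]\label{prop:inc}
This system is incomplete for KD45 over \lang{3}.
\end{proposition}
\begin{proof}
Let $u=b\uplus c$. The formula
$$\ab{a\cap u}p\wedge[u]^*[c][u]^*\neg p\ra\ab{a\cap b}p$$
is valid, since the second conjunct excludes $c$-steps from any $u$-path
to $p$. We refute it in a structure with two states $x,y$ and a primitive
relation $Z_t$ for each term $t$. Let $Z_t$ contain $(y,y)$ always, $(x,y)$
iff $c\leq t$, and $(x,x)$ iff $t\not\leq(a\cap b)\uplus c$, and nothing
else. These relations are transitive and monotone in $t$, and
$Z_{s\uplus t}=Z_s\cup Z_t$ by (W1). Moreover $Z_a(x)=Z_b(x)=\{x\}$ and
$Z_c(x)=\{y\}$, and $x$ has no successor for an intersection of two or
more distinct agents. So the system is sound for this structure. We have
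$a\cap u\not\leq(a\cap b)\uplus c$, as the three nontrivial partitions of
a three-element set show. Hence the formula fails at $x$ when $p$ is true
at $x$ only.
\qed
\end{proof}

\section{Logics over \lang{2}}
\label{sec:two}

The transitive relations on a set form a lattice under $\cap$ and
$\uplus$. Over K45 models, therefore, every term in two agents $a,b$
reduces in linear time to one of $a$, $b$, $a\cap b$ and $a\uplus b$. We
are back in the language of \cite{WA2020}. The following proof combines
type elimination \cite{Pratt1979} with the familiar device of splitting a
value into two summands. It shows that Theorem~\ref{thm:three} is optimal
for K45 and KD45.

\begin{theorem}[two agents]\label{thm:two}
For K45 and KD45, satisfiability of \lang{2}-formulas is \Exp-complete,
and every satisfiable formula of length $n$ has a model with $2^{O(n)}$
states.
\end{theorem}
\begin{proof}
Two-agent KD45 with common belief is \Exp-hard \cite{HM1992}. It reduces
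to K45 by adding the conjunct $[a\uplus b]^*(\ab{a}\top\wedge\ab{b}\top)$.

Let $u=a\uplus b$, and let $\psi$ use only the four terms above. Let
$\Sigma$ consist of the subformulas of $\psi$, $[a]\bot$ and $[b]\bot$,
together with $[i]\phi$ and $[i][u]\phi$ for $i\in\{a,b\}$ and each
subformula $[u]\phi$ of $\psi$. A \emph{type} is a subset of $\Sigma$ that
respects the Boolean connectives and contains these four formulas whenever
it contains $[u]\phi$. For KD45 it must also omit $[a]\bot$ and $[b]\bot$.

For $t\in\{a,b,a\cap b\}$, the \emph{$t$-boxes} are the formulas
$[s]\phi\in\Sigma$ with $s\in\{a,b,a\cap b\}$ and $t\leq s$. Write
$\Phi\sim_t\Psi$ if two types have the same $t$-boxes. Write
$\Phi\rhd_t\Psi$ if, in addition, $\phi\in\Psi$ for each $t$-box
$[s]\phi\in\Phi$. On a set $Y$ of types, let $\rhd_u$ be the transitive
closure of ${\rhd_a}\cup{\rhd_b}$ within $Y$. Call $Y$ \emph{good} if for
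all $\Phi\in Y$ and $[t]\phi\in\Sigma\setminus\Phi$ there is $\Psi\in Y$
with $\Phi\rhd_t\Psi$ and $\phi\notin\Psi$. The types realized in a model
form a good set. The largest good set $Y$ is computed in exponential time
by repeatedly deleting types that violate the condition. So it suffices to
realize all its members in a model of exponential size.

Number the $N$ classes of $\sim_{a\cap b}$ on $Y$ by the elements of
$\mathbb{Z}_N$, and let $\nu(\Phi)$ be the number of the class of $\Phi$.
The states are the tuples $(\Phi,J,m_a,m_b)$ such that $\Phi\in Y$,
$J\subseteq\{a,b\}$, $m_a+m_b=\nu(\Phi)$ in $\mathbb{Z}_N$, and
$\Phi\rhd_{\cap J}\Phi$ if $J\neq\emptyset$. The valuation is read off
$\Phi$. For $i\in\{a,b\}$ put
$$(\Phi,J,m_a,m_b)\;R_i\;(\Psi,J',m'_a,m'_b)\quad\text{iff}\quad
\Phi\rhd_i\Psi,\ \ i\in J'\ \text{ and }\ m_i=m'_i.$$
These relations are transitive and Euclidean. If both hold of a pair, then
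$\nu(\Phi)=\nu(\Psi)$ and $\Psi\rhd_{a\cap b}\Psi$, whence
$\Phi\rhd_{a\cap b}\Psi$. Conversely, let $\Phi\rhd_{\cap J'}\Psi$, where
$\Psi\in Y$ and $J'\neq\emptyset$. Then every state with type $\Phi$ has
an $R_{\cap J'}$-successor $(\Psi,J',m'_a,m'_b)$: keep $m_i$ for
$i\in J'$, and adjust the other summand if there is one. By induction, a
formula of $\Sigma$ is true at a state iff it belongs to its type. For
KD45 this also gives seriality. There are at most $4|Y|^2$ states.
\qed
\end{proof}

\section{Discussion}
\label{sec:con}

Proposition~\ref{prop:inc} concerns one system of axioms, but
Theorem~\ref{thm:three} limits every attempt to repair it. Unconditionally,
the nested three-agent logic of belief has no polynomial-time reduction to
any problem in \Exp, so an elimination procedure like that of
Section~\ref{sec:two} cannot decide it. Moreover, take any sound and
complete calculus for it whose derivations can be checked in polynomial
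time. Unless $\NExp=\TwoExp$, there is no polynomial $P$ such that every
valid formula of length $n$ has a derivation of size at most $2^{P(n)}$,
since such a derivation could be guessed. None of this conflicts with the
remark on KD45 in \cite{WA2020}, which is about unnested modalities.

It is pointed out in \cite{WA2020} that seriality is not inherited by
intersections, and this is what our reduction uses. The models of
Lemma~\ref{lem:truth3} are pairwise consistent, so the lower bound holds
even if the distributed belief of any two agents is consistent. If
$R_a\cap R_b\cap R_c$ were serial, every term would be Euclidean by
Lemma~\ref{lem:join}, and no state could satisfy what (F2) demands of a
hub. For the same reason our proof says nothing about S5.

We leave two questions. Theorem~\ref{thm:many} uses terms of depth four,
whereas the finite model property fails at depth two. What is the least
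depth at which satisfiability becomes \TwoExp-hard? And does KD45 over
\lang{3} have a complete set of axioms that uses only finitely many
propositional variables, with modus ponens, necessitation and substitution
as rules?

\end{document}
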